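# Optimal Differentially Private Selection among Commuting Observables on Quantum Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the best of $k$ candidates is a basic task in private data analysis. Classically, the exponential mechanism solves it with error $O(\log k/\varepsilon)$ for all scores of sensitivity one. We determine the optimal error when the database is an arbitrary, possibly entangled, state of $n$ qubits and the scores are commuting observables of sensitivity one. For $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/20$ and success probability $19/20$, the worst-case error under $(\varepsilon,\delta)$-differential privacy is
$$\Theta\big(\min\{n,\ \sqrt k/\varepsilon\}\big),$$
with universal constants. The dependence on $k$ is thus exponentially worse than the classical one, although all the scores can be measured together exactly. The lower bound applies to every measurement, and already to deciding whether some score exceeds a threshold. The upper bound is attained by an explicit, purely private algorithm. We also prove that the logarithmic dependence returns when the commuting scores are local Hamiltonians of bounded strength.

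## 1 Introduction

**Private Selection**: Many private algorithms end by choosing one object from a large set, such as a model, a hypothesis or a query. Each candidate has a score, and changing one record changes each score by at most one. The exponential mechanism of McSherry and Talwar [15] returns a candidate whose score is within $O(\log k/\varepsilon)$ of the best. The sparse vector technique tests whether some score exceeds a threshold at a similar cost [10]. These tools need no information about the scores except their sensitivity, and they let a database of $n$ records support a search over exponentially many candidates.

**Differential Privacy: From Quantum Algorithms to Quantum Databases**: Guan, Fang, Huang and Ying [11] treat a quantum algorithm as a circuit with a fixed final measurement. They characterize its privacy through eigenvalues and produce a pair of states as a counterexample whenever privacy fails. In their setting, inputs are neighbors when they are close in trace distance. They leave open the extension to quantum databases, where neighbors differ in one record, as in the work of Aaronson and Rothblum [1].

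The database setting is the one in which a large population can hide an individual while still yielding an accurate answer. Once a violation is found there, the designer needs to know whether the algorithm can be repaired, or whether every algorithm of the same accuracy has a counterexample. We answer this question for selection. We take the scores to commute, so that the best candidate is well defined and can be found exactly when privacy is not required.

**Contributions of This Paper**: For $k\geq 2$ commuting scores of sensitivity one, $0<\varepsilon\le1$ and success probability $19/20$, we obtain the following results.

1. ***Algorithm***: We give an $\varepsilon$-differentially private selection algorithm with error $O(\sqrt k/\varepsilon)$. The bound has no logarithmic factors and does not depend on the number or the dimensions of the records.
2. ***Counterexamples***: We construct scores on $n$ qubits for which every $(\varepsilon,\varepsilon/20)$-differentially private algorithm has error $\Omega(\min\{n,\sqrt k/\varepsilon\})$. The same bound holds for threshold testing. Hence sensitivity alone supports neither the exponential mechanism nor the sparse vector technique.
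3. ***Byproducts***: If the commuting scores are $\ell$-local Hamiltonians of strength one, the exponential mechanism is $\varepsilon$-differentially private on all inputs, with error $O((1/\varepsilon+\ell)\log k)$.

### 1.1 Related Works and Challenges

**Differential Privacy for Quantum Inputs:** Privacy for trace-distance neighbors was developed in [19, 13, 11]. For single-record neighbors, Aaronson and Rothblum [1] proved that the Hamming weight with Laplace noise is private on all states. Angrisani, Doosti and Kashefi [4] studied a common generalization of the two relations, together with noisy measurements of observables. Our notion of sensitivity is the quantum Lipschitz constant of De Palma, Marvian, Trevisan and Lloyd [9]. Recent works treat counting queries [16] and composition [2, 12]. In particular, Guan and Qin [12] certify privacy by comparing an effect with an operator that ignores the changed record. Lemma 3.4 below is a simple certificate of that form.

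Shadow tomography and threshold search [1, 6] handle many observables at a polylogarithmic cost. They concern averages of single-register observables over independent copies of a state. Our scores are arbitrary commuting observables of low sensitivity, and our inputs may be entangled.

**Selection for Classical Databases:** The classical analysis compares two score vectors that differ by at most one in every coordinate. In the quantum case, changing a record can also rotate the common eigenbasis of the scores. A rotation can be almost invisible to each score and still change their maximum greatly. Our lower bound uses this effect. Its geometry is that of the lower bound for quantum search [7], and we place it inside a database by using good stabilizer codes [8].

The main term of our algorithm has the form of Liu and Talwar's rule [14], which returns the best of a geometric number of trials. A correction term resembles the logarithmic variant of Papernot and Steinke [17]. The new ingredients are a weighting of this correction by the local density of the scores, and a perturbation bound that holds for matrices.

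## 2 Preliminaries

### 2.1 Matrices and Their Functions

All Hilbert spaces are finite-dimensional, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. We write $A\preceq B$ if $B-A$ is positive semi-definite.

A *commuting tuple* $A=(A_1,\dots,A_k)$ consists of pairwise commuting Hermitian matrices. It has a joint spectral decomposition $A_j=\sum_\lambda\lambda_j\Pi_\lambda$ with $\lambda\in\mathbb R^k$. For a function $f$ on $\mathbb R^k$, put $f(A)=\sum_\lambda f(\lambda)\Pi_\lambda$. A unit vector in the range of $\Pi_\lambda$ is a *joint eigenstate with scores $\lambda$*.

We use two standard facts [20].

- If $A,B$ are positive definite and $A\preceq B$, then $B^{-1}\preceq A^{-1}$, $A^{3/4}\preceq B^{3/4}$ and $\ln A\preceq\ln B$.
- If $A,B$ are Hermitian, then $\|e^{iA}-e^{iB}\|\le\|A-B\|$.

### 2.2 Quantum Databases and Algorithms

A *quantum database* is a state $\rho$ on $\mathcal H_1\otimes\dots\otimes\mathcal H_n$, whose factors are the *records*. A circuit $\mathcal E$ followed by a measurement $\{N_j\}$ has the same output distribution as the measurement $M_j=\mathcal E^\dagger(N_j)$. We therefore identify a *quantum algorithm* with a measurement $\{M_j\}$, and we put no restriction on its running time.

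## 3 Formalizing Private Selection

This section defines the problem. All proofs are in the appendix.

**Definition 3.1 (Differential Privacy for Quantum Databases).** States $\rho,\sigma$ are *neighbors* if $\mathrm{tr}_i\rho=\mathrm{tr}_i\sigma$ for some record $i$. An algorithm $\{M_j\}$ is *$(\varepsilon,\delta)$-differentially private* if
$$\sum_{j\in S}\mathrm{tr}(M_j\rho)\le e^\varepsilon\sum_{j\in S}\mathrm{tr}(M_j\sigma)+\delta$$
for all neighbors $\rho,\sigma$ and all sets $S$ of outcomes. When $\delta=0$, it is *$\varepsilon$-differentially private*. A neighboring pair that violates the inequality is a *counterexample*.

**Definition 3.2 (Sensitivity).** An observable $H$ has *sensitivity $\Delta$* if $|\mathrm{tr}(H(\rho-\sigma))|\le\Delta$ for all neighbors $\rho,\sigma$.

**Definition 3.3 (Accuracy).** Let $H=(H_1,\dots,H_k)$ be a commuting tuple. An algorithm with outcomes $1,\dots,k$ is *$\alpha$-accurate for $H$* if, on every joint eigenstate with scores $\lambda$, it returns an index $j$ with $\lambda_j\ge\max_l\lambda_l-\alpha$ with probability at least $19/20$.

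**Problem 1 (Private Selection).** Find the infimum $\alpha^*(n,k,\varepsilon,\delta)$ of all $\alpha$ such that every commuting $k$-tuple of observables of sensitivity one on $n$ qubits has an $\alpha$-accurate, $(\varepsilon,\delta)$-differentially private algorithm.

***Choice of Definitions***: In [1], neighbors are related by a quantum operation on one record. Such states are also neighbors under Definition 3.1. Our algorithm is private for this larger relation, and its proof uses the sensitivity bound only for single-record unitaries. Our counterexamples differ by one $X$ gate. The results therefore hold under either definition.

Definition 3.3 asks for accuracy only on eigenstates, which makes the lower bound stronger. Our algorithms first measure the scores, and they are accurate for the measured scores on every input.

The following criterion reduces privacy to a matrix inequality.

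**Lemma 3.4.** *Suppose that $M_j\preceq e^\gamma U^\dagger M_jU$ for every outcome $j$ and every unitary $U$ acting on one record. Then $\{M_j\}$ is $2\gamma$-differentially private.*

## 4 Optimal Private Selection

Our main theorem solves Problem 1 up to a constant factor.

**Theorem 4.1 (Optimal Error).** *There is a universal constant $C$ such that, for all $n\ge1$, $k\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/20$,*
$$\frac1{176}\min\Big\{n,\frac{\sqrt k}\varepsilon\Big\}\ \le\ \alpha^*(n,k,\varepsilon,\delta)\ \le\ C\min\Big\{n,\frac{\sqrt k}\varepsilon\Big\}.$$
*The upper bound holds with $\delta=0$ for records of any finite dimensions.*

The theorem can also be read as a bound on the size of the database. Normalize the scores to have sensitivity $1/n$, and ask for error $a\le1/200$. In the worst case, $\Theta(\sqrt k/(a\varepsilon))$ records are necessary and sufficient. Classically, $O(\log k/(a\varepsilon))$ records suffice.

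### 4.1 Private Selection Algorithm

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Define
$$\varphi(y)=\sin\zeta(y),\qquad w(y)=\sin\zeta(y)\,\cos\zeta(y-1),\qquad h(y)=(1+y^2)^{-3/4}.$$
The function $w$ is smooth and vanishes outside $(0,2)$. Moreover,
$$w(y)^2=\varphi(y)^2-\varphi(y-1)^2,\qquad\int w^2=1,\qquad\int h\le6.\tag{1}$$

For a score vector $x\in\mathbb R^k$ and a level $\theta\in\mathbb R$, put
$$Q_\theta(x)=1+100\sum_{l=1}^k\varphi(x_l-\theta)^2,\qquad r_\theta=\frac1{Q_\theta},\qquad\Omega_\theta(x)=\frac1k\sum_{l=1}^kh(x_l-\theta).$$
Thus $Q_\theta$ smoothly counts the candidates above $\theta$, and $\Omega_\theta\in(0,1]$ measures the fraction of candidates near $\theta$. With $\eta=1/200$, define
$$u_j(x)=100\int_{\mathbb R}w(x_j-\theta)^2\,\big(r_\theta r_{\theta+1}+\eta\,\Omega_\theta r_\theta\big)(x)\,d\theta,\tag{2}$$
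$$z=1+7\eta-\sum_{l=1}^k u_l,\qquad p_j=\frac{u_j+z/k}{1+7\eta}.\tag{3}$$

The first term in (2) puts almost all of its weight on the leading candidates. The second term compensates for rotations of the eigenbasis. Their effect at level $\theta$ is governed by $\Omega_\theta$, whose integral over all levels is bounded. This is why no logarithmic factor appears. The term $z/k$ gives every candidate a probability of order at least $1/k$.

**Theorem 4.2 (A Stable Selection Rule).** *There is a universal constant $C_0\ge1$ with the following properties.*

1. *For every $x\in\mathbb R^k$, the vector $p(x)$ is a probability distribution that gives weight at least $19/20$ to $\{j:x_j\ge\max_lx_l-2\}$.*
2. *Let $A$ and $B$ be commuting $k$-tuples on the same space, with $\max_l\|A_l-B_l\|\le s\le1/\sqrt k$. Then, for every $j$,*
$$p_j(A)\preceq(1+C_0\sqrt k\,s)\,p_j(B).$$

In the second claim, the matrices of $A$ need not commute with those of $B$.

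> **Algorithm 1** Select$(H,\varepsilon)$
>
> **Require:** A database $\rho$, commuting scores $H_1,\dots,H_k$ of sensitivity one, and $0<\varepsilon\le1$.
>
> **Ensure:** An $\varepsilon$-differentially private choice of a candidate.
>
> 1. Set $L=2C_0\sqrt k/\varepsilon$.
> 2. Measure $H_1,\dots,H_k$ jointly, and keep the result $\lambda$ secret.
> 3. Return $j$ with probability $p_j(\lambda/L)$.

**Correctness:** By the first claim of Theorem 4.2, the algorithm is $2L$-accurate. Its effects are $M_j=p_j(H/L)$.

Let $U$ be a unitary on one record. Every state $\rho$ is a neighbor of $U\rho U^\dagger$, so $\|H_l-U^\dagger H_lU\|\le1$. Apply the second claim with $A=H/L$, $B=U^\dagger HU/L$ and $s=1/L$. It gives $M_j\preceq e^{\varepsilon/2}U^\dagger M_jU$. By Lemma 3.4, the algorithm is $\varepsilon$-differentially private.

### 4.2 Counterexamples for All Accurate Algorithms

The lower bound already holds for algorithms with two outcomes.

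**Theorem 4.3 (Counterexamples).** *Let $b,q\ge1$ be integers and let $t=bq$. There are $q^2$ commuting observables of sensitivity one on $22t$ qubits with the following property. Suppose that an algorithm, with probability at least $19/20$,*

- *answers "no" on each joint eigenstate whose scores are all zero, and*
- *answers "yes" on each joint eigenstate with one score equal to $t/2$ and the others zero.*

*Then, for all $0<\varepsilon\le1/b$ and $0\le\delta\le\varepsilon/20$, the algorithm has an $(\varepsilon,\delta)$-counterexample. It consists of two pure states that differ by an $X$ gate on one qubit.*

To see the idea, take scores $R|l\rangle\langle l|$ for $l=1,\dots,m$, and an extra state $|0\rangle$ on which they all vanish. Rotate $|0\rangle$ into an equal-weight superposition of $|1\rangle,\dots,|m\rangle$. Each score changes by only $O(R/\sqrt m)$ in norm, while the maximum score on that superposition changes from $R$ to $0$. We let private bits choose among $m$ such rotations, whose superpositions form a basis. No algorithm can then treat these superpositions as exceptions. Finally, an error-correcting code keeps the scores insensitive to the qubits that store $|l\rangle$.

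**Corollary 4.4 (Threshold Testing).** *Let the parameters be as in Theorem 4.1. Consider privately distinguishing joint eigenstates with $\max_l\lambda_l\le T$ from those with $\max_l\lambda_l\ge T+g$, with success probability $19/20$. In the worst case over $T$ and over $k$ commuting scores of sensitivity one on $n$ qubits, the gap $g$ required is $\Theta(\min\{n,\sqrt k/\varepsilon\})$.*

## 5 Selection with Local Scores

The scores in Theorem 4.3 act jointly on many qubits. Many energies and cost functions have more structure. We call $H$ *$\ell$-local of strength one* if $H=\sum_Xh_X$, where each Hermitian term $h_X$ acts on a set $X$ of at most $\ell$ records, and $\sum_{X\ni i}\|h_X\|\le1$ for every record $i$. Such an observable has sensitivity two.

**Theorem 5.1 (Local Scores).** *Let $H_1,\dots,H_k$ commute, and let each be $\ell$-local of strength one. For $\varepsilon>0$, put $\beta=\min\{\varepsilon/16,\,1/(4\ell)\}$. Then the algorithm*
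$$M_j=e^{\beta H_j}\Big(\sum_le^{\beta H_l}\Big)^{-1}$$
*is $\varepsilon$-differentially private and $\beta^{-1}\ln(20k)$-accurate.*

The individual terms need not commute, and no geometry is assumed. Theorems 4.1 and 5.1 have a consequence for verification. A sensitivity bound alone does not certify the exponential mechanism on a quantum database. A local decomposition of its commuting scores does.

## 6 Conclusion

We determined, up to universal constants, the worst-case error of private selection among commuting observables of sensitivity one. For $0<\varepsilon\le1$ and success probability $19/20$, it is $\min\{n,\sqrt k/\varepsilon\}$, and allowing $\delta$ as large as $\varepsilon/20$ does not improve it. For the scores of Theorem 4.3, the privacy violations of more accurate algorithms cannot be repaired.

Several questions remain. The lower bound applies to any larger class of scores, but our algorithm uses commutativity, and we do not determine the optimal error for noncommuting scores. The hard inputs are entangled, so the optimal error may be smaller when privacy is required only on product states. It is also open whether the dependence on $\ell$ in Theorem 5.1 can be improved.

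# Appendix

We prove Theorems 4.2 and 4.3 first, and then deduce Theorem 4.1. The letter $C$ denotes a universal constant that may change from line to line.

## A The Proof of Theorem 4.2

We start with three estimates for a single pair of matrices. The Fourier argument is standard in the theory of operator Lipschitz functions [3].

**Lemma A.1.** *Let $A,B$ be Hermitian matrices with $\|A-B\|\le s$, and let $\xi$ be a vector. Then:*

*(a)* $\|(\varphi(A)-\varphi(B))\xi\|^2\le Cs^2\langle\xi,h(A)\xi\rangle$;

*(b)* $h(A)\preceq e^{2s}h(B)$;

*(c)* $\int_{\mathbb R}\|(w(A-\theta)-w(B-\theta))\xi\|^2\,d\theta\le Cs^2\|\xi\|^2$.

*Proof.* (a) Let $f$ be a smooth function with
$$|f'(y)|\le C(1+|y|)^{-1/4},\qquad|f''(y)|\le C(1+|y|)^{-5/4}.\tag{4}$$
We claim that $\|f(A)-f(B)\|\le Cs$.

A smooth dyadic partition of unity gives $f'=\sum_{\nu\ge0}F_\nu$. Here $F_\nu$ is supported on a set of length at most $C2^\nu$, with $|F_\nu|\le C2^{-\nu/4}$ and $|F_\nu'|\le C2^{-5\nu/4}$. Split the Fourier integral at frequency $2^{-\nu}$. Cauchy–Schwarz and Plancherel give
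$$\|\widehat F_\nu\|_1\le C\big(2^{-\nu/2}\|F_\nu\|_2+2^{\nu/2}\|F_\nu'\|_2\big)\le C2^{-\nu/4}.$$
These bounds are summable, so $f'(y)=\int e^{i\omega y}K(\omega)\,d\omega$ for some $K$ with $\|K\|_1\le C$. Hence
$$f(A)-f(B)=\int\frac{e^{i\omega A}-e^{i\omega B}}{i\omega}K(\omega)\,d\omega$$
has norm at most $Cs$, as claimed.

Let $g(y)=(1+y^2)^{3/8}$, so that $h=g^{-2}$. Both $g$ and $\varphi g$ satisfy (4). Therefore
$$(\varphi(A)-\varphi(B))\,g(A)=\big[(\varphi g)(A)-(\varphi g)(B)\big]-\varphi(B)\big[g(A)-g(B)\big]$$
has norm at most $Cs$. Apply this matrix to $g(A)^{-1}\xi$.

(b) We have $\|(I+iB)\xi\|\le\|(I+iA)\xi\|+s\|\xi\|\le(1+s)\|(I+iA)\xi\|$. Thus $I+B^2\preceq e^{2s}(I+A^2)$. Take the power $3/4$ and invert.

(c) By Plancherel in the variable $\theta$, with the unitary Fourier transform, the integral equals
$$\int|\widehat w(\omega)|^2\,\|(e^{i\omega A}-e^{i\omega B})\xi\|^2\,d\omega\le s^2\|w'\|_2^2\,\|\xi\|^2.\qquad\square$$

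From now on, $A$ and $B$ are tuples as in Theorem 4.2, and $\kappa=\sqrt k\,s\le1$. The next lemma is the main step. Its additive error is of order $s$, which is smaller than $\kappa$ by the factor $\sqrt k$.

**Lemma A.2.** *Fix $\theta$ and let $f_\theta=r_\theta r_{\theta+1}+\eta\,\Omega_\theta r_\theta$. For every vector $\chi$,*
$$\|f_\theta(A)^{1/2}\chi\|\le(1+C\kappa)\,\|f_\theta(B)^{1/2}\chi\|+Cs\|\chi\|.$$

*Proof.* Write $r=r_\theta$, $\tilde r=r_{\theta+1}$ and $\Omega=\Omega_\theta$. A subscript $A$ or $B$ denotes evaluation at that tuple. Note that $0<r\le\tilde r\le1$.

*Step 1: Gram factorization.* Let $G_A$ be the block column with entries
$$I,\quad10\varphi(A_1-\theta),\quad\dots,\quad10\varphi(A_k-\theta),$$
and define $G_B$ in the same way. Then $G_A^\dagger G_A=r_A^{-1}\succeq I$, and likewise for $B$. Put $D=G_A-G_B$. Summing Lemma A.1(a) over the blocks gives
$$\|D\xi\|^2\le C\kappa^2\langle\xi,\Omega_A\xi\rangle\le C\kappa^2\|\xi\|^2.\tag{5}$$
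Consequently $\|G_B\xi\|\le(1+C\kappa)\|G_A\xi\|$. Inverting the corresponding matrix inequality, and repeating the argument at level $\theta+1$, we get
$$r_A\preceq(1+C\kappa)^2r_B,\qquad\tilde r_A\preceq(1+C\kappa)^2\tilde r_B.\tag{6}$$

Let $a_A=G_Ar_A$ and $a_B=G_Br_B$. Then $a_A^\dagger a_A=r_A$ and $a_B^\dagger a_B=r_B$. Expanding the right-hand side verifies the pseudo-inverse identity [18]
$$a_A-a_B=(I-G_Ar_AG_A^\dagger)\,Dr_B-a_AD^\dagger a_B.\tag{7}$$
The matrix in parentheses is an orthogonal projection.

*Step 2: The estimate where $\Omega_A$ is small.* For $\tau\le0$, let $P_\tau$ be the spectral projection of $\Omega_A$ onto $(0,e^{\tau+2}]$. By (5), $\|P_\tau D^\dagger\|=\|DP_\tau\|\le C\kappa e^{\tau/2}$.

We let square matrices act on block columns entry by entry. All functions of $A$ commute, so $P_\tau a_A=a_AP_\tau$. Since $\|a_A\|\le1$, identity (7) yields
$$\|P_\tau(a_A-a_B)\xi\|\le C\kappa\|r_B\xi\|+C\kappa e^{\tau/2}\|r_B^{1/2}\xi\|.$$
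Using (6) and $r^2\le r\tilde r$, we obtain
$$\begin{aligned}
\|(r\tilde r)_A^{1/2}P_\tau\xi\|&=\|\tilde r_A^{1/2}P_\tau a_A\xi\|\\
&\le\|\tilde r_A^{1/2}a_B\xi\|+\|P_\tau(a_A-a_B)\xi\|\\
&\le(1+C\kappa)\|(r\tilde r)_B^{1/2}\xi\|+C\kappa e^{\tau/2}\|r_B^{1/2}\xi\|.
\end{aligned}\tag{8}$$
The last line uses $a_B^\dagger\tilde r_Ba_B=(r\tilde r)_B$, which holds because the functions of $B$ commute. Also, by (6),
$$\|r_A^{1/2}P_\tau\xi\|\le\|r_A^{1/2}\xi\|\le(1+C\kappa)\|r_B^{1/2}\xi\|.\tag{9}$$

Let $\mu=\int w(y)^2e^{-y}dy\in[e^{-2},1]$, and define
$$F_\tau=r\tilde r+(\eta/\mu)\,e^\tau r.$$
Then $F_\tau\le2$. The quantity $\|F_\tau(A)^{1/2}P_\tau\xi\|$ is the Euclidean length of a pair: the left side of (8), and $(\eta e^\tau/\mu)^{1/2}$ times the left side of (9). As $\eta$ and $\mu$ are constants, (8) and (9) give
$$\|F_\tau(A)^{1/2}P_\tau\xi\|\le(1+C\kappa)\|F_\tau(B)^{1/2}\xi\|.\tag{10}$$

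*Step 3: Decomposition over $\tau$.* Let $v_\tau=w(\ln\Omega-\tau)$. This function vanishes for $\tau\ge0$, since $\Omega\le1$. It also satisfies
$$v_\tau(A)=P_\tau v_\tau(A),\qquad f_\theta=\int_{-\infty}^0v_\tau^2F_\tau\,d\tau.$$
By Lemma A.1(b), $e^{-2s}\Omega_B\preceq\Omega_A\preceq e^{2s}\Omega_B$. Monotonicity of the logarithm gives $\|\ln\Omega_A-\ln\Omega_B\|\le2s$. Lemma A.1(c), applied to these two logarithms, shows that
$$\int\|(v_\tau(A)-v_\tau(B))\chi\|^2\,d\tau\le Cs^2\|\chi\|^2.$$
By Minkowski's inequality, the bound $F_\tau\le2$, and (10),
$$\begin{aligned}
\|f_\theta(A)^{1/2}\chi\|&=\Big(\int_{-\infty}^0\|F_\tau(A)^{1/2}P_\tau v_\tau(A)\chi\|^2d\tau\Big)^{1/2}\\
&\le\Big(\int_{-\infty}^0\|F_\tau(A)^{1/2}P_\tau v_\tau(B)\chi\|^2d\tau\Big)^{1/2}+Cs\|\chi\|\\
&\le(1+C\kappa)\Big(\int_{-\infty}^0\|F_\tau(B)^{1/2}v_\tau(B)\chi\|^2d\tau\Big)^{1/2}+Cs\|\chi\|.
\end{aligned}$$
The last integral equals $\|f_\theta(B)^{1/2}\chi\|^2$. $\square$

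*Proof of Theorem 4.2.* **Claim 1.** By (1), $100\sum_jw(x_j-\theta)^2=Q_\theta-Q_{\theta+1}$. Hence
$$\sum_ju_j=\int(r_{\theta+1}-r_\theta)\,d\theta+\eta\int\frac{Q_\theta-Q_{\theta+1}}{Q_\theta}\,\Omega_\theta\,d\theta.$$
We have $r_\theta=1$ for all large $\theta$. So, for every $\theta_0$,
$$\int_{\theta_0}^\infty(r_{\theta+1}-r_\theta)\,d\theta=1-\int_{\theta_0}^{\theta_0+1}r_\theta\,d\theta.\tag{11}$$
Together with $\int\Omega_\theta\,d\theta\le6$, this gives $\sum_ju_j\le1+6\eta$. Thus $z\ge\eta$, and $p$ is a probability distribution.

Now take $\theta_0=\max_lx_l-2$. On $[\theta_0,\theta_0+1]$ we have $r_\theta\le1/101$, so (11) is at least $100/101$. For $\theta\ge\theta_0$, the factor $w(x_j-\theta)$ is nonzero only if $x_j>\theta_0$. These candidates therefore have total probability at least
$$\frac{100}{101}\cdot\frac1{1+7\eta}>\frac{19}{20}.$$

**Claim 2.** Let $\psi$ be a unit vector. By (2),
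$$\langle\psi,u_j(A)\psi\rangle^{1/2}=10\Big(\int\|f_\theta(A)^{1/2}w(A_j-\theta)\psi\|^2d\theta\Big)^{1/2}.$$
Since $f_\theta\le2$, Lemma A.1(c) lets us replace $w(A_j-\theta)$ by $w(B_j-\theta)$ at an additive cost of $Cs$. Next apply Lemma A.2 to $\chi=w(B_j-\theta)\psi$. Minkowski's inequality and $\int\|w(B_j-\theta)\psi\|^2d\theta=1$ give
$$\langle\psi,u_j(A)\psi\rangle^{1/2}\le(1+C\kappa)\langle\psi,u_j(B)\psi\rangle^{1/2}+Cs.$$
Square both sides. As $s=\kappa/\sqrt k$, we have $s^2\le\kappa/k$ and $2s\sqrt y\le\kappa y+\kappa/k$ for all $y\ge0$. It follows that
$$u_j(A)\preceq(1+C\kappa)\,u_j(B)+\frac{C\kappa}kI.\tag{12}$$

Sum (12) over $j$ and use $\sum_ju_j\le1+6\eta$. Doing the same with $A$ and $B$ exchanged, we find $\|z(A)-z(B)\|\le C\kappa$. Since $z(B)\succeq\eta I$,
$$u_j(A)+\frac{z(A)}k\preceq(1+C\kappa)u_j(B)+\frac{z(B)}k+\frac{C\kappa}kI\preceq(1+C_0\kappa)\Big(u_j(B)+\frac{z(B)}k\Big)$$
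for a universal $C_0$. Dividing by $1+7\eta$ completes the proof. $\square$

## B The Proof of Theorem 4.3

The first lemma stores a quantum system so that its observables have low sensitivity. The code is obtained by the quantum Gilbert–Varshamov argument [8].

**Lemma B.1.** *Let $t\ge1$ be an integer, and let $\mathcal K$ be a space of dimension at most $2^{5t}$. There are an isometry $W$ from $\mathcal K$ into $20t$ qubits, and a linear map $\Lambda$ from observables on $\mathcal K$ to observables on these qubits, such that:*

1. *$\Lambda(O)W=WO$ and $\|\Lambda(O)\|\le\|O\|$;*
2. *$\Lambda$ maps commuting observables to commuting observables;*
3. *for every qubit, $\Lambda(O)$ is within $\|O\|/t$ in norm of an observable that acts trivially on that qubit.*

*Proof.* Let $N=20t$, and identify Pauli strings up to phase with vectors of $\mathbb F_2^{2N}$. Choose a uniformly random isotropic subspace $S$ of dimension $3N/4$. Its symplectic complement $S^\perp$ has dimension $5N/4$. The symplectic group is transitive on nonzero vectors. So a fixed nonzero vector lies in $S^\perp$ with probability
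$$\frac{2^{5N/4}-1}{2^{2N}-1}\le2^{-3N/4}.$$
The number of strings of weight at most $2t=N/10$ is at most $3^{N/10}2^{0.47N}\le2^{0.63N}$. By the union bound, for some $S$ every nonidentity string of weight at most $2t$ anticommutes with an element of $S$.

A stabilizer code $\mathcal C$ for this $S$ has dimension $2^{5t}$. The spaces $E\mathcal C$, for Pauli strings $E$ of weight $|E|\le t$, are mutually orthogonal. Let $W$ embed $\mathcal K$ into $\mathcal C$, and define
$$\Lambda(O)=\sum_Ec(E)\,EWOW^\dagger E,\qquad c(E)=\max\{0,1-|E|/t\}.$$
This matrix is block diagonal, with blocks $c(E)O$, and $c(I)=1$. The first two claims follow.

Let $P$ be a Pauli matrix on one qubit. Conjugation by $P$ replaces the coefficient $c(E)$ by $c(PE)$. These two coefficients differ by at most $1/t$, and both vanish unless $|E|\le t$. Orthogonality of the blocks gives $\|P\Lambda(O)P-\Lambda(O)\|\le\|O\|/t$. The average of $P\Lambda(O)P$ over $P\in\{I,X,Y,Z\}$ acts trivially on that qubit, which proves the third claim. $\square$

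*Proof of Theorem 4.3.* **The scores.** Let $m=q^2$ and $\mathcal K=\mathrm{span}\{|0\rangle,|1\rangle,\dots,|m\rangle\}$. Since $m+1\le2^{5t}$, Lemma B.1 applies. Let $\{|f_y\rangle\}$ be the Fourier basis of $\mathrm{span}\{|1\rangle,\dots,|m\rangle\}$, indexed by $y\in\{1,\dots,q\}^2$. Then $|\langle l|f_y\rangle|=1/q$ for all $l\ge1$.

The remaining $2t$ qubits form a control register. Divide it into two groups, each with $q$ blocks of $b$ bits. Let $x^y$ be the string whose ones fill block $y_1$ of the first group and block $y_2$ of the second. Each $x^y$ has weight $2b$, and distinct strings $x^y$ have Hamming distance $d_H$ at least $2b$.

A string $x$ satisfies $d_H(x,x^y)<b$ for at most one $y$. If there is such a $y$, let $U_x$ rotate the plane $\mathrm{span}\{|0\rangle,|f_y\rangle\}$ from $|0\rangle$ towards $|f_y\rangle$ by the angle
$$\frac\pi2\Big(1-\frac{d_H(x,x^y)}b\Big),$$
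and let it fix the orthogonal complement. Otherwise let $U_x=I$. In particular, $U_{\mathbf 0}=I$ for the all-zero string, and $U_{x^y}|0\rangle=|f_y\rangle$. Define
$$H_l=\frac t2\sum_x|x\rangle\langle x|\otimes\Lambda\big(U_x|l\rangle\langle l|U_x^\dagger\big),\qquad l=1,\dots,m.$$
These observables commute, by Lemma B.1.

**Sensitivity.** It suffices to show that, for each qubit, $H_l$ is within $1/2$ in norm of an observable acting trivially on that qubit. Such an observable has equal expectations on states that are neighbors at that qubit. For a code qubit, the bound follows from the third claim of Lemma B.1.

For a control qubit $i$, let $x,x'$ differ only in bit $i$. Then $U_x$ and $U_{x'}$ are rotations of a common plane, possibly by the angle zero, and their angles differ by at most $\pi/(2b)$. The projection of $|l\rangle$ onto that plane has length $1/q$. Therefore
$$\big\|U_x|l\rangle\langle l|U_x^\dagger-U_{x'}|l\rangle\langle l|U_{x'}^\dagger\big\|\le\|(U_x-U_{x'})|l\rangle\|\le\frac\pi{2t}.$$
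This gives $\|H_l-X_iH_lX_i\|\le\pi/4$. The matrix $(H_l+X_iH_lX_i)/2$ commutes with $X_i$ and $Z_i$, so it acts trivially on qubit $i$. It is within $\pi/8<1/2$ of $H_l$.

**The counterexample.** Write $\nu(x,\psi)$ for the probability of "no" on the input $|x\rangle\otimes W|\psi\rangle$. The state $|x^y\rangle\otimes W|f_y\rangle$ has all scores zero. The state $|\mathbf 0\rangle\otimes W|l\rangle$ has its $l$-th score equal to $t/2$ and the others zero. Hence
$$\nu(x^y,f_y)\ge\frac{19}{20}\quad\text{for all }y,\qquad\nu(\mathbf 0,l)\le\frac1{20}\quad\text{for all }l\ge1.$$
Since $\sum_y|f_y\rangle\langle f_y|=\sum_{l\ge1}|l\rangle\langle l|$, some $y$ satisfies $\nu(\mathbf 0,f_y)\le1/20$.

Change $\mathbf 0$ into $x^y$ one bit at a time, keeping $W|f_y\rangle$ fixed. This takes $2b$ steps, each a single $X$ gate. If no step were a counterexample, then $b\varepsilon\le1$ and $\delta\le\varepsilon/20$ would give
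$$\frac{19}{20}\le\frac{e^{2b\varepsilon}}{20}+\delta\,\frac{e^{2b\varepsilon}-1}{e^\varepsilon-1}\le\frac{e^2}{20}+\frac{e^2-1}{20}<\frac{14}{20}.$$
This is a contradiction. $\square$

## C The Proofs of Lemma 3.4, Theorem 4.1 and Corollary 4.4

*Proof of Lemma 3.4.* Apply the hypothesis to $U^\dagger$ and conjugate. This gives $U^\dagger M_jU\preceq e^\gamma M_j$ as well. Let $N_j$ be the Haar average of $U^\dagger M_jU$ over the unitaries on record $i$. Then $N_j$ acts trivially on that record, and $e^{-\gamma}M_j\preceq N_j\preceq e^\gamma M_j$. If $\mathrm{tr}_i\rho=\mathrm{tr}_i\sigma$, then
$$\mathrm{tr}(M_j\rho)\le e^\gamma\mathrm{tr}(N_j\rho)=e^\gamma\mathrm{tr}(N_j\sigma)\le e^{2\gamma}\mathrm{tr}(M_j\sigma).$$
Sum over $j\in S$. $\square$

*Proof of Theorem 4.1.* **Upper bound.** Algorithm 1 has error $4C_0\sqrt k/\varepsilon$.

Error $2n$ is possible without reading the database. Any state can be turned into the maximally mixed state in $n$ neighboring steps, by replacing one record at a time. So every eigenvalue of $H_j$ is within $n$ of the mean eigenvalue of $H_j$. Always returning a candidate with the largest mean is therefore $2n$-accurate.

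**Lower bound.** Suppose first that $n\ge22$. Choose
$$b=\min\{\lfloor1/\varepsilon\rfloor,\lfloor n/22\rfloor\},\qquad q=\min\{\lfloor\sqrt{k-1}\rfloor,\lfloor n/(22b)\rfloor\},\qquad t=bq.$$
Then $b,q\ge1$, $22t\le n$ and $q^2\le k-1$. If either minimum is attained by its second entry, then $t\ge n/44$. Otherwise $t\ge\sqrt k/(4\varepsilon)$.

Take the $q^2$ scores of Theorem 4.3 and the constant score $(t/4)I$. Give all remaining candidates the score zero, and fix the unused qubits to $|0\rangle$. Given an $\alpha$-accurate algorithm with $\alpha<t/4$, answer "no" exactly when it selects the candidate with score $(t/4)I$. This test meets both conditions of Theorem 4.3, so the algorithm is not $(\varepsilon,\delta)$-differentially private. Hence
$$\alpha^*\ge\frac t4\ge\frac1{176}\min\Big\{n,\frac{\sqrt k}\varepsilon\Big\}.$$

If $n<22$, use the scores $|0\rangle\langle0|$ and $|1\rangle\langle1|$ on the first qubit, with all other scores zero. A private algorithm with error less than one would give $19/20\le e/20+1/20$, which is false. Thus $\alpha^*\ge1\ge n/176$. $\square$

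*Proof of Corollary 4.4.* For the upper bound, add a candidate with the constant score $T+g/2$, and answer "no" exactly when it is selected. This succeeds whenever the selection error for $k+1$ candidates is less than $g/2$.

For the lower bound, take $T=0$. When $n\ge22$, Theorem 4.3 with the above choice of $b$ and $q$ excludes every gap $g\le t/2$. When $n<22$, the single score $|1\rangle\langle1|$ excludes every gap $g\le1$. In both cases the remaining scores are set to zero. $\square$

## D The Proof of Theorem 5.1

*Proof.* We use the standard nested-commutator estimate for local Hamiltonians, as in [5]. Fix $j$ and $l$, and let $D=(H_l-H_j)/2$. This observable is $\ell$-local of strength one.

Let $U$ be a unitary on one record, and expand the iterated commutator $\mathrm{ad}_D^m(U)$ in the local terms of $D$. After $i$ commutators, each summand acts on at most $1+i\ell$ records. The local terms that meet those records have total norm at most $1+i\ell$. Hence
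$$\|\mathrm{ad}_D^m(U)\|\le2^m\prod_{i=0}^{m-1}(1+i\ell).$$
Since $2\beta\ell\le1/2$, the binomial series gives
$$\|e^{\beta D}Ue^{-\beta D}\|\le\sum_{m\ge0}\frac{(2\beta)^m}{m!}\prod_{i=0}^{m-1}(1+i\ell)=(1-2\beta\ell)^{-1/\ell}\le e^{4\beta}.$$
Equivalently, $U^\dagger e^{\beta(H_l-H_j)}U\preceq e^{8\beta}e^{\beta(H_l-H_j)}$.

The scores commute, so $M_j^{-1}=\sum_le^{\beta(H_l-H_j)}$. Summing over $l$ and inverting gives $M_j\preceq e^{8\beta}U^\dagger M_jU$. By Lemma 3.4, the algorithm is $16\beta$-differentially private, and $16\beta\le\varepsilon$.

On a joint eigenstate, the candidates whose scores are more than $\alpha$ below the maximum have total probability at most $ke^{-\beta\alpha}$. This equals $1/20$ when $\alpha=\beta^{-1}\ln(20k)$. $\square$
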